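# Cross-Validated Sparse Group Lasso under Arbitrary Correlation: How Many Folds Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression models are usually tuned by $K$-fold cross-validation and then refitted on the whole sample with the same penalty. We study the worst-case cost of this practice for independent observations with Gaussian covariates and noise. No condition is placed on the covariance matrix, and the regression vector need not be sparse. For the Lasso, the Sparse Group Lasso and tree-structured norms on $T$ groups of size at most $m$, the prediction risk is at most $1+O(L/K)$ times that of the best penalty on the grid, up to lower order terms, where $L=m+\log T$. The bound needs the best risk to lie in a stated range, which excludes leave-one-out validation. When $K<L$ it also needs a fine grid that extends past the best penalty.

For the Lasso with $n$ observations and $p$ covariates, an equicorrelated design attains this order when $(\log p)^7\le n\le p$ and $K=O(\log p)$. Within these restrictions, the cross-validated Lasso is asymptotically optimal for every covariance if and only if $K/\log p\to\infty$. If $K\to\infty$ and $K=o(\log p)$, the worst-case risk ratio on fine grids is $(1+o(1))(\log p)/(2K)$.

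**Keywords:** Sparse Group Lasso, cross-validation, oracle inequality, correlated covariates

## 1 Introduction

Climate variables recorded on a global grid lead to regressions with thousands of covariates and a few hundred observations. Structured sparse penalties suit such problems, since they choose a few locations and then a few variables at each. The covariates, however, are far from orthogonal. Neighbouring locations are nearly collinear, and large-scale modes of variability correlate distant ones.

Chatterjee et al. [6] used the *Sparse Group Lasso* (SGL) to predict land climate from ocean variables, and gave error bounds for tree-structured norms. Their bounds assume restricted strong convexity and a penalty above the noise level. Their experiments instead choose the penalty by 20-fold cross-validation, and keep it when the model is fitted to all the training years. We ask whether this second estimator, the one used in practice, is as accurate as the best-tuned SGL when nothing is assumed about the correlation.

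Asymptotic optimality of cross-validation is classical for linear smoothers [11]. General oracle inequalities control the fits on the folds or their average, and reach the refitted estimator only under a stability assumption [14, 10]. For the Lasso, risk bounds for cross-validation and its variants appear in [9, 5]. The closest result is that of Chetverikov, Liao and Chernozhukov [7]. For fixed $K$, a sparse regression vector and eigenvalue conditions on the covariates, they obtain the minimax rate up to a logarithmic factor. Independent covariates with $p$ proportional to $n$ are treated in [12], and [16] studies, for fixed $K$, whether the selected penalty is too large or too small for the full sample. In density estimation, five or ten folds are known to be nearly enough [1]. We know of no result that gives the worst case over all covariances, or its dependence on $K$.

The contributions of this paper are the following. All assume independent observations and Gaussian noise.

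1. For Gaussian covariates with any covariance, cross-validation and refitting lose a factor of at most $1+O(L/K)$, plus a remainder, against any admissible penalty with small enough risk (Theorem 1). Every penalty on the grid is admissible once $K\ge L$.

2. For the Lasso with $(\log p)^7\le n\le p$ and $K=O(\log p)$, this order is attained by covariates that share one weak common mode (Theorem 2). No fixed number of folds gives a bounded ratio.

3. For the Lasso on fine grids with $K=o(\log p)$, and in the same range of risks, we find the worst-case constant up to a factor $\sqrt{K/(K-1)}$, and hence exactly when $K\to\infty$ (Theorem 3).

4. For sub-Gaussian covariates, we prove a similar upper bound against the best fits on the folds, again when their risk is small (Theorem 4).

Section 2 defines the estimator. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 identifies the constant, Section 6 treats sub-Gaussian covariates, and Section 7 concludes.

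## 2 Problem Statement

We observe
$$y=X\theta^*+\sigma w,\qquad w\sim N(0,I_n),\tag{2.1}$$
where the rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of $w$. The vector $\theta^*\in\mathbb R^p$ is arbitrary, and $\Sigma$ may be singular. The prediction risk and the relative error of $\theta$ are
$$R(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2,\qquad e(\theta)=\sqrt{R(\theta)}/\sigma,$$
where $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote large and small universal constants.

**SGL and Block Norms:** Partition the covariates into groups $G_1,\dots,G_T$ of size at most $m$, and put $L=m+\log T$. A *block norm* is a function $f(\theta)=\sum_j f_j(\theta_{G_j})$ in which each $f_j$ is a norm. The SGL penalty $\lambda\alpha\|\theta\|_1+\lambda(1-\alpha)\sum_j\|\theta_{G_j}\|$ is a block norm. So are the tree norms of [6], with the $G_j$ as top-level groups. The Lasso has $m=1$ and $T=p$.

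The fit on $N$ observations is
$$\hat\theta_f\in\operatorname*{argmin}_\theta\Big\{\frac1{2N}\|y-X\theta\|^2+f(\theta)\Big\}.\tag{2.2}$$
A group is *active* if its coefficients are not all zero. Among several minimizers we take, by a measurable rule, one with the fewest active groups.

**Cross-Validation:** Let $\mathcal F$ be a fixed finite family of block norms, such as a grid of values of $(\lambda,\alpha)$. Split the sample into $K\ge2$ folds $B$ of equal size, and let $\hat\theta_{f,B}$ be the fit that omits $B$. Cross-validation picks $\hat f\in\mathcal F$ to minimize $\sum_B\|y_B-X_B\hat\theta_{f,B}\|^2$. The final estimator $\hat\theta_{cv}$ is the full-sample fit $\hat\theta_{\hat f}$.

Put $\tau=\sqrt{K/(K-1)}$, so that $1/(2K)\le\tau-1\le1/K$. The gap of the grid at $f\in\mathcal F$ is
$$\eta(f)=\min\{|\log(b/\tau)|:\ b>0,\ bf\in\mathcal F\}.\tag{2.3}$$
We call $f$ *admissible* if $\eta(f)\le1/L$. Taking $b=1$ gives $\eta(f)\le1/K$, so every $f$ is admissible when $K\ge L$. On a geometric grid of log-ratio at most $1/L$, every $\lambda$ for which $\tau\lambda$ does not exceed the top of the grid is admissible.

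## 3 Oracle Inequality for the Sparse Group Lasso

Our analysis has three parts. We bound the number of active groups by the error, deduce how fast the risk of a denoising problem can vary with the penalty, and transfer this to regression. Gaussian concentration, $\chi^2$ tail bounds and net arguments are used as in [15].

**3.1 Formulation:** By rescaling we take $\sigma=1$. For a block norm $f$, define the closed convex function $F(v)=\min\{f(\theta):\Sigma^{1/2}(\theta-\theta^*)=v\}$. For $g\sim N(0,I_p)$ and $s>0$, the *denoiser* and its error level are
$$v(s,f)=\operatorname*{argmin}_v\big\{\tfrac12\|v\|^2-s\langle g,v\rangle+F(v)\big\},\qquad \rho(s,f)^2=E\|v(s,f)\|^2+s^2.\tag{3.4}$$
Thus $sg-v\in\partial F(v)$. The map $g\mapsto v$ is monotone, so $E\langle g,v\rangle\ge0$. It is also $s$-Lipschitz, so for $t\ge1$, with probability at least $1-2e^{-t}$,
$$\big|\,\|v(s,f)\|-\rho(s,f)\big|\le Cs\sqrt t.\tag{3.5}$$
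For a set $S$ of groups, let $V_S$ be the span of $\theta^*$ and the coordinate vectors in those groups. Its dimension is at most $m|S|+1$.

**3.2 Number of Active Groups:** Under design conditions, [7] bounds the expected size of the Lasso model by $\log p$ times its error, using the degrees of freedom formula [13]. Its variance is bounded in [3]. We need an exponential bound that holds for every design.

**Lemma 1** *Let $A$ be a fixed matrix and $w$ a standard Gaussian vector. Let $\bar\theta$ minimize $\frac12\|w-A(\theta-\theta^*)\|^2+f(\theta)$ with the fewest active groups, and let $k$ be their number. Put $h=A(\bar\theta-\theta^*)$, and let $\Pi_S$ be the projector onto $AV_S$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\|\Pi_Sw\|^2\le C(|S|L+t)\quad\text{for all }S,\tag{3.6}$$
$$\max\{k,\langle w,h\rangle\}\le C(L\|h\|^2+t).\tag{3.7}$$

*Proof.* There are at most $T^j$ sets of size $j$, so (3.6) follows from $\chi^2$ tails and a union bound.

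The vectors $u_j=A_{G_j}\bar\theta_{G_j}$, for $j$ active, are linearly independent. Indeed, suppose $\sum b_ju_j=0$ with $b\ne0$, and multiply each $\bar\theta_{G_j}$ by $1+zb_j$. The fit is unchanged. The penalty is affine in $z$, and hence constant by optimality. We can then move $z$ until a group vanishes, a contradiction.

Now add $\sum z_ju_j$ to $w$, with $|z_j|<1$. Multiplying $\bar\theta_{G_j}$ by $1+z_j$ preserves the residual and the optimality conditions. Hence $\nabla h\,u_j=u_j$ wherever $h$ is differentiable in $w$. Since $h$ is a shifted proximal map, it is Lipschitz and $\nabla h$ is symmetric positive semidefinite almost everywhere. Therefore $\det(I+\nabla h)\ge2^k$.

The map $w\mapsto w+h(w)$ is injective, so a change of variables in the Gaussian integral gives
$$E\big[2^k\exp(-\langle w,h\rangle-\|h\|^2/2)\big]\le1.$$
By Markov's inequality, $k\log2\le\langle w,h\rangle+\|h\|^2/2+t$ with probability at least $1-e^{-t}$. By (3.6), $\langle w,h\rangle\le C\|h\|\sqrt{kL+t}$. Solving for $k$ and substituting back gives (3.7). ∎

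The denoiser is the case $A=\Sigma^{1/2}/s$ with penalty $f/s^2$, where $h=v/s$. Integrating the tails gives, for any random set $S$,
$$Ek\le CL\rho^2/s^2,\qquad sE\langle g,v\rangle\le CL\rho^2,\qquad E\|\Pi_Sg\|^2\le C(L\,E|S|+1).\tag{3.8}$$

**3.3 Sensitivity to the Penalty:** The next lemma is the source of the factor $L/K$.

**Lemma 2** *For every block norm $f$, every $\Sigma$ and every $\theta^*$:*

*(a) $\rho(s,f)\le\rho(bs,bf)\le b\rho(s,f)$ for $b\ge1$.*

*(b) $|\log\rho(s',bf)-\log\rho(s,f)|\le CL\,(|\log(s'/s)|+|\log b|)$ for $b>0$.*

*(c) $\rho(s,bf)^2\le(1+CL(b-1))\,\rho(s,f)^2$ for $1\le b\le2$.*

*Proof.* Write $v=v(s,f)$ and $\rho=\rho(s,f)$. Each part uses the monotonicity of $\partial F$ with a common $g$.

(a) For $v'=v(bs,bf)$ we get $\langle v'-v,\,v-v'/b\rangle\ge0$. By Cauchy–Schwarz, $(\|v'\|-\|v\|)(\|v\|-\|v'\|/b)\ge0$. Hence $\|v\|\le\|v'\|\le b\|v\|$.

(b) For $v'=v(s',f)$ we get
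$$\|v'-v\|^2\le(s'-s)\langle g,v'-v\rangle.\tag{3.9}$$
Let $S$ and $S'$ be the two active sets. Then $v'-v\in\Sigma^{1/2}V_{S\cup S'}$, so $\|v'-v\|\le|s'-s|\,\|\Pi_{S\cup S'}g\|$. With $\rho'=\rho(s',f)$, (3.8) gives
$$|\rho'-\rho|\le CL|s'-s|\,(\rho/s+\rho'/s').$$
Thus $\log\rho$ is $CL$-Lipschitz in $\log s$. Part (a) converts a change in $b$ into a change in $s$.

(c) If $L(b-1)\le1$, use (b). Otherwise take $v'=v(s,bf)$, for which
$$\|v'-v\|^2\le(b-1)\langle v-v',\,sg-v\rangle.$$
Let $D^2=E\|v'-v\|^2$. Since $E\langle g,v'\rangle\ge0$, (3.8) gives $D^2\le(b-1)(CL\rho^2+D\rho)$. Hence $D^2\le CL(b-1)\rho^2$. Finally, $\rho(s,bf)\le\rho+D$. ∎

**3.4 Analysis for Gaussian Designs:** Regression fits have been compared with denoisers under eigenvalue conditions in [2, 4], and the coupling below is that of [2]. Lemma 1 lets us do without such conditions.

We use Gordon's theorem [8] in the following form. Let $G'$ be an $N'\times p$ standard Gaussian matrix and $\mathcal D$ a set of vectors of norm $r$. Then, with probability at least $1-e^{-t}$,
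$$\inf_{d\in\mathcal D}\|G'd\|\ge r\big(\sqrt{N'-1}-\sqrt{2t}\big)-E\sup_{d\in\mathcal D}\langle g,d\rangle .$$

**Lemma 3** *Let $e$ be the error of the fit (2.2) on $N$ observations, and let $\rho=\rho(N^{-1/2},f)$. Let $1\le t\le c^2N/L^2$. With probability at least $1-Ce^{-t}$,*
$$\min(e,\rho)\le c/L\quad\Longrightarrow\quad|e-\rho|\le C\big(L\min(e,\rho)^2+\sqrt{t/N}\big).$$

*Proof.* Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Put $g=G^\top w/\|w\|$ and $s'=\|w\|/N$. Then $g$ is standard Gaussian and independent of $w$. The vector $\hat v=\Sigma^{1/2}(\hat\theta_f-\theta^*)$ and the denoiser $\tilde v=v(s',f)$ minimize, respectively,
$$Q(v)=\frac{\|Gv\|^2}{2N}-s'\langle g,v\rangle+F(v),\qquad \tilde Q(v)=\frac{\|v\|^2}2-s'\langle g,v\rangle+F(v).$$
Let their active sets be $\hat S$ and $\tilde S$, and put $\gamma_S=\sqrt{(|S|L+t)/N}$. The following hold with probability at least $1-Ce^{-t}$.

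- We have $|s'\sqrt N-1|\le C\sqrt{t/N}$. By Lemma 2(b), $\rho'=\rho(s',f)$ satisfies $|\log(\rho'/\rho)|\le CL\sqrt{t/N}$. By (3.5), $|\,\|\tilde v\|-\rho'|\le C\sqrt{t/N}$.
- By Lemma 1, $|\tilde S|\le C(LN\|\tilde v\|^2+t)$ and $|\hat S|\le C(L\|G\hat v\|^2+t)$.
- For all $S,S'$ and all unit vectors $a\in\Sigma^{1/2}V_S$ and $b\in\Sigma^{1/2}V_{S'}$,
$$|\langle Ga,Gb\rangle/N-\langle a,b\rangle|\le C(1+\gamma_S)(\gamma_S+\gamma_{S'}).\tag{3.10}$$

To prove (3.10), take $\frac14$-nets of the two unit spheres. A union bound over $S$ and the first net gives $|\,\|Ga\|^2/N-1|\le C(\gamma_S+\gamma_S^2)$. Given $Ga$, the variable $\langle Ga,G(b-\langle a,b\rangle a)\rangle$ is centred Gaussian with standard deviation at most $\|Ga\|$. A union bound over both sets and both nets gives (3.10) on the nets. The supremum of a bilinear form is at most twice its maximum there.

*Step 1: the conclusion holds if $e\le c_1/L$,* where $c_1\ge c$ is a small universal constant. By (3.10), $\|G\hat v\|^2\le Ce^2(N+|\hat S|L)$. Insert this in the bound for $|\hat S|$ and absorb the term $CL^2e^2|\hat S|$. This gives $|\hat S|\le C(LNe^2+t)$, so
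$$\gamma_{\hat S}\le C\big(Le+\sqrt{Lt/N}\big)\le1 .$$
Monotonicity of $\partial F$ gives $\|\hat v-\tilde v\|^2\le\langle\hat v-\tilde v,\ \hat v-G^\top G\hat v/N\rangle$. Applying (3.10) with $S=\hat S$ and $S'=\hat S\cup\tilde S$ yields
$$\|\hat v-\tilde v\|\le Ce\big(Le+L\|\tilde v\|+\sqrt{Lt/N}\big).$$
Hence $\|\tilde v\|\le3e$ and $\rho'\le C/L$, and the first item above gives $|e-\rho|\le C(Le^2+\sqrt{t/N})$. In particular $e\le2\rho+C\sqrt{t/N}$, so $e^2$ may be replaced by $\min(e,\rho)^2$.

*Step 2: if $\rho\le c/L$ and $c$ is small relative to $c_1$, then $e\le c_1/L$.* Put $r=c_1/(2L)$. We have $\|\tilde v\|\le Cc/L\le r$, and (3.10) gives $\|G\tilde v\|^2\le CN\|\tilde v\|^2$.

For $\|d\|=r$, let $D(d)=\tilde Q(\tilde v+d)-\tilde Q(\tilde v)-r^2/2$. This is nonnegative by strong convexity. Then
$$Q(\tilde v+d)-Q(\tilde v)=D(d)+\frac{\|Gd\|^2}{2N}+\frac{\langle G\tilde v,Gd\rangle}N-\langle\tilde v,d\rangle\ \ge\ D(d)+\frac{\|Gd\|^2}{4N}-\frac{r^2}{20}.$$
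It suffices to show that $\|Gd\|\ge r\sqrt N/2$ on $\mathcal D=\{d:\|d\|=r,\ D(d)\le r^2/2\}$. The difference above is then positive whenever $\|d\|=r$, and convexity gives $\|\hat v-\tilde v\|\le r$.

Let $g'$ be an independent standard Gaussian vector, and let $v'$ minimize $\tilde Q(v)-s'L^{-1/2}\langle g',v\rangle$. This is a denoiser at level $s'\sqrt{1+1/L}$, so its error level is at most $Cc/L$ by Lemma 2(b). By (3.5) and Lemma 1, with probability at least $1-Ce^{-t}$ both $\tilde v$ and $v'$ have norm at most $Cc/L$, and both have at most $Cc^2N/L$ active groups. Applying (3.6) to $g'$ then gives $\langle g',v'-\tilde v\rangle\le Cc^2\sqrt N/L$.

For $d\in\mathcal D$ we have $\tilde Q(\tilde v+d)\le\tilde Q(v')+r^2$. The optimality of $v'$ therefore gives
$$\langle g',d\rangle\le\langle g',v'-\tilde v\rangle+r^2\sqrt L/s'\le r\sqrt N/8 .$$
By Markov's inequality, outside a set of $(w,g)$ of probability $Ce^{-t}$, the conditional median of $\sup_{\mathcal D}\langle g',d\rangle$ is at most $r\sqrt N/8$. Its conditional mean is larger by at most $2r$.

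The set $\mathcal D$ depends only on $(w,g)$. Given $(w,g)$, the part of $G$ orthogonal to $w$ is an $(N-1)\times p$ standard Gaussian matrix. Gordon's theorem now gives the required bound, since $1\le t\le c^2N$. ∎

**3.5 Analysis of Cross-Validation:** Fix $\delta\in(0,1)$ and put
$$\varepsilon=\sqrt{K\log(K|\mathcal F|/\delta)/n},\qquad s=n^{-1/2},\qquad t=C\log(K|\mathcal F|/\delta).$$
Suppose $\varepsilon\le c/L$. The full-sample fits correspond to noise level $s$, and the fold fits to level $\tau s$.

Write $e_B(f)=e(\hat\theta_{f,B})$ and $Z_B(f)=(\|y_B-X_B\hat\theta_{f,B}\|^2-\|w_B\|^2)/|B|$. The fold $B$ is independent of $\hat\theta_{f,B}$. So with probability at least $1-\delta$, the conclusion of Lemma 3 holds for all $(K+1)|\mathcal F|$ fits, and
$$|Z_B(f)-e_B(f)^2|\le C\varepsilon\,\big(e_B(f)^2+e_B(f)\big)\quad\text{for all }f,B.\tag{3.11}$$
We work on this event.

Take $f^\circ\in\mathcal F$ with $\rho^\circ=\rho(\tau s,f^\circ)\le c/L$. Some fold has $Z_B(\hat f)\le Z_B(f^\circ)$. On that fold, (3.11) gives
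$$e_B(\hat f)-e_B(f^\circ)\le C\varepsilon\,\big(1+e_B(\hat f)+e_B(f^\circ)\big),$$
and hence $e_B(\hat f)\le e_B(f^\circ)+C\varepsilon$. Applying Lemma 3 to both fits gives
$$\rho(\tau s,\hat f)\le\rho^\circ+C\big(L(\rho^\circ)^2+\varepsilon\big).\tag{3.12}$$

**3.5.1 Main Result:** We can now compare $\hat\theta_{cv}$ with the full-sample fits.

**Theorem 1** *In model (2.1), with probability at least $1-\delta$, the following holds for every admissible $f\in\mathcal F$. If*
$$\zeta:=L\sqrt{1+L/K}\,\big(e(\hat\theta_f)+\varepsilon\big)\le c,$$
*then*
$$e(\hat\theta_{cv})\le\sqrt{1+CL/K}\,(1+C\zeta)\,\big(e(\hat\theta_f)+C\varepsilon\big).\tag{3.13}$$

*Proof.* The statement is empty unless $\varepsilon\le c/L$. Lemma 3 gives $\rho(s,f)\le(1+C\zeta)(e(\hat\theta_f)+C\varepsilon)$.

Let $f^\circ=bf$ attain the minimum in (2.3). Lemma 2(a,b) gives $\rho(\tau s,f^\circ)\le\tau e^{CL\eta(f)}\rho(s,f)$. By (3.12),
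$$\rho(\tau s,\hat f)\le\tau e^{CL\eta(f)}(1+C\zeta)\big(e(\hat\theta_f)+C\varepsilon\big).\tag{3.14}$$
Since $\eta(f)\le\min(1/K,1/L)$, we have $\tau e^{CL\eta(f)}\le1+C\min(1,L/K)$.

Next, Lemma 2(c) and then Lemma 2(a) give
$$\rho(s,\hat f)^2\le(1+CL/K)\,\rho(s,\hat f/\tau)^2\le(1+CL/K)\,\rho(\tau s,\hat f)^2 .$$
In particular $\rho(s,\hat f)\le C\zeta/L$. Lemma 3 for the refit gives (3.13). ∎

Letting $\delta\to0$ slowly gives asymptotic optimality.

**Corollary 1** *Let $R^*=\min_{f\in\mathcal F}R(\hat\theta_f)$. Along any sequence of problems with $K/L\to\infty$ and, in probability,*
$$K\log(K|\mathcal F|)/n\ \ll\ R^*/\sigma^2\ \ll\ 1/L^2,$$
*we have $R(\hat\theta_{cv})/R^*\to1$ in probability.*

## 4 Lower Bound for Equicorrelated Covariates

We now show that the factor in Theorem 1 is attained. In the example, the signal is a common mode on which every covariate loads weakly. The fold fits recover the mode by averaging the covariates that cross the threshold. On the full sample the same $\lambda$ is a slightly higher threshold in standard units, and too few covariates cross it.

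Throughout this section we consider the Lasso with $n\to\infty$, $(\log p)^7\le n\le p$ and $K\le A\log p$, where $A$ is any fixed number. A *fine grid* is a geometric grid of at most $p$ values of $\lambda$, with log-ratio $o(1/\log p)$, that covers $[\sigma\sqrt{(\log p)/n},\,3\sigma\sqrt{(\log p)/n}]$.

**4.1 The Design:** Take $\sigma=1$, $s=n^{-1/2}$ and $k=(\log p)^4$. Define $u$ by $p\,P(N(0,1)>u)=k$, so that $u^2\sim2\log p$. Put
$$\nu=u^2(\tau-1),\qquad a=\max(16,\nu-\sqrt\nu),\qquad \Sigma=I+\frac ak\mathbf 1\mathbf 1^\top,\qquad\theta^*=\frac{sk}{up}\mathbf 1 .$$
We index penalties by $\lambda(\xi)=s(u+\xi/u)$, for $\xi>-u^2$. Note that $\tau\lambda(\xi)=\lambda(\tau\xi+\nu)$. Define
$$R_0=\frac{k}{u^2n}\sim\frac{(\log p)^3}{2n},\qquad H(\xi)=\frac{\rho(s,\lambda(\xi)\|\cdot\|_1)^2}{R_0}.$$

**4.2 Risk of the Denoiser:** Represent $\Sigma^{1/2}g$ as $z+\sqrt{a/k}\,z_0\mathbf 1$, with independent standard Gaussians $z_0,\dots,z_p$. Let $s\beta$ be the coefficient vector of the denoiser, and put
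$$W=\frac uk\sum_j\beta_j,\qquad U=\frac{u^2}k\|\beta\|^2 .$$
The optimality conditions say that $\beta_j$ is $z_j+x/u$ soft-thresholded at $u+\xi/u$, where
$$x=a(1-W)+k/p+u\sqrt{a/k}\,z_0=a(1-W)+o_P(1).\tag{4.15}$$
Since $\|\theta^*\|^2=o(R_0)$ and $s^2=o(R_0)$, the concentration bound (3.5) gives
$$\sqrt{H(\xi)}=\sqrt{U+a(1-W)^2}+o_P(1).$$

For fixed $b$, Gaussian tail asymptotics and Chebyshev's inequality give, in probability,
$$\frac{u^i}k\sum_j(\pm z_j-u-b/u)_+^i\ \to\ i!\,e^{-b}\qquad(i=0,1,2),$$
where $i=0$ counts the positive terms. The positive coefficients of $\beta$ correspond to $b=\xi-x$, and the negative ones to $b=\xi+x$. All these sums are monotone in $b$. We obtain four facts along arbitrary sequences of $\xi$.

**(i)** *If $\xi\le b$ for a fixed $b$, then $H(\xi)\ge2e^{-b}-o(1)$.* This holds because one of $\xi\pm x$ is at most $b$.

**(ii)** *If $\xi-a\to\infty$, then $H(\xi)\ge(1-o(1))a$.* Either $W<0$, or $x\le a+o_P(1)$ by (4.15) and then $W=o_P(1)$.

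**(iii)** *Eventually $H\ge1/4$ everywhere.* If $|x|\ge\xi$, then $U\ge2-o_P(1)$. Otherwise at most $3k$ coefficients are nonzero with probability tending to one. Then $U\ge W^2/3$ by Cauchy–Schwarz, and $W^2/3+16(1-W)^2>0.3$.

**(iv)** *If $a$ converges in $[16,\infty]$ and $\xi$ converges in $\mathbb R$, then $H(\xi)\to\Psi(x)$, where $x\in(0,a)$ solves $\Xi(x)=\xi$ and*
$$\Xi(x)=\log\frac{2\sinh x}{1-x/a},\qquad\Psi(x)=\frac{x^2}a+2\Big(1-\frac xa\Big)\coth x .\tag{4.16}$$
Here $a$ and $\xi$ stand for their limits. Indeed, for fixed $x$ we have $W\to2e^{-\xi}\sinh x$ and $U\to4e^{-\xi}\cosh x$. As $W$ is nondecreasing in $x$, the root of (4.15) converges to the root of $2e^{-\xi}\sinh x=1-x/a$.

**4.3 Main Result:** Let $R^*$ be the smallest risk of a full-sample fit on the grid.

**Theorem 2** *Under the assumptions of this section, the design of Section 4.1 has the following properties with probability tending to one. The constants $c$ and $A_0$ do not depend on $A$. In each case $R^*$ is of order $\sigma^2(\log p)^3/n$.*

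*(a) On every fine grid, $R(\hat\theta_{cv})/R^*\ge1+c\min\{(\log p)/K,\ ((\log p)/K)^2\}$.*

*(b) On every fine grid, if $K=o(\log p)$, then $R(\hat\theta_{cv})/R^*\ge(1-o(1))(\tau-1)\log p$.*

*(c) If $K\ge A_0\log p$, there is a two-point grid on which $R(\hat\theta_{cv})/R^*\ge1+c(\log p)/K$.*

*Proof.* Work on the event of Section 3.5 with $\delta=1/p$. Then $\varepsilon^2=O((\log p)^2/n)=o(R_0)$ and $L^3R_0\to0$.

By Lemma 3 and (iii), a full-sample fit at $\lambda(\xi)$ with $H(\xi)=O(\log p)$ has risk $(1+o(1))H(\xi)R_0$. Every fit on the grid has risk at least $cR_0$.

Write the selected penalty as $\tau\lambda(\hat\xi)$. By (3.12) and Lemma 2(a), for grid points $\tau\lambda(\xi)$ with $H(\xi)$ bounded,
$$H(\hat\xi)\le(\tau^2+o(1))H(\xi).\tag{4.17}$$
Lemma 2(c) then gives $H(\tau\hat\xi+\nu)=O(\log p)$. So the refit has risk $(1+o(1))H(\tau\hat\xi+\nu)R_0$.

A fine grid approximates both $\lambda(\xi)$ and $\tau\lambda(\xi)$, for each fixed $\xi$, with an error $o(1)$ in $\xi$. Passing to subsequences, we may assume that $\nu$ converges in $(0,\infty]$.

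*Case $\nu\to\infty$.* This is the case $K=o(\log p)$. Here $\Psi(x)=2\coth x$, so (iv) gives $R^*\le(2+o(1))R_0$. By (4.17), $H(\hat\xi)\le7$, and (i) gives $\hat\xi\ge-2$. Hence $\tau\hat\xi+\nu-a\to\infty$. By (ii), the refit has risk at least $(1-o(1))\nu R_0$. Since $\nu/2\sim(\tau-1)\log p$, this proves (b), and also (a) in this case.

*Case of a finite limit $\nu$.* Here $\tau\to1$ and $(\log p)/K\to\nu$. The function $(1-x/a)\coth x$ is convex on $(0,a)$, so $\Psi''\ge2/a$. Let $x^\circ$ be the minimizer of $\Psi$. From $\Psi(x^\circ)\le\Psi(1)\le3$ and $a\ge16$ we get $x^\circ\le a/2$ and $\coth x^\circ\le3$.

By (4.17), (i) and (ii), $\hat\xi$ stays bounded. By (iv) it converges to $\Xi(x^\circ)$. The refit therefore has risk $(1+o(1))\Psi(x')R_0$, where $\Xi(x')=\Xi(x^\circ)+\nu$.

On $[x^\circ,3a/4]$ we have $\Xi'(x)=\coth x+1/(a-x)\le4$. Hence $x'-x^\circ\ge\min(\nu,a)/4\ge\nu/8$, and
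$$\frac{\Psi(x')}{\Psi(x^\circ)}\ge1+\frac{\nu^2}{192\,(16+\nu)} .$$
Since $R^*\le(1+o(1))\Psi(x^\circ)R_0$, this proves (a).

For (c), take $A_0$ large, so that $\nu$ is small and $a=16$. The function $J=\Psi\circ\Xi^{-1}$ falls from $\infty$ to a minimum of at most 3 and then rises to 16. Its derivative vanishes only at the minimum. Choose $\xi_1<\xi_2$ with $J(\xi_1)=J(\xi_2)=4$, and use the grid $\{\tau\lambda(\xi_1),\ \tau\lambda(\xi_2-\nu/2)\}$.

Since $J(\xi_2-\nu/2)<4$, (4.17) forces cross-validation to select the second point. In units of $R_0$, its full-sample risk tends to $J(\xi_2+\nu/2)\ge4+c\nu$. That of the first point tends to $J(\xi_1+\nu)<4$. ∎

The example lies in the range of risks allowed by Corollary 1. So for the Lasso, the condition $K/L\to\infty$ there is necessary as well as sufficient.

The example also applies to SGL with a fixed $\alpha$. Replace each covariate by a group of $m$ identical copies. SGL then reduces to the Lasso with penalty $\lambda(\alpha+(1-\alpha)/\sqrt m)$, and Theorem 2 holds with $T$ in place of $p$. The order of Theorem 1 is thus sharp for SGL when $m=O(\log T)$.

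## 5 The Worst-Case Constant for the Lasso

To match Theorem 2(b), we need the best constant in the second bound of (3.8). Cauchy–Schwarz loses a factor of two. We recover it with a differential inequality in the noise level.

**5.1 Projection onto a Polyhedron:** The first step is geometric.

**Lemma 4** *Let $\Omega$ be a nonempty polyhedron defined by $M$ inequalities, and let $h_0(z)=z-\operatorname{proj}_\Omega z$. As $M\to\infty$, uniformly in $\Omega$ and in the dimension,*
$$E\langle g,h_0(g)\rangle\le(1+o(1))(\log M)\,E\|h_0(g)\|^2+2 .$$

*Proof.* Almost everywhere, the Jacobian of $h_0$ is the projector $\Pi$ onto the normal space of a face of $\Omega$. This space contains $h_0$ and has a basis of $k$ constraint normals. Let $\Phi(s)=\frac12E\|h_0(sg)\|^2$. With $k$ and $\Pi$ evaluated at $sg$, Gaussian integration by parts gives
$$\Phi'(s)=E\langle g,h_0(sg)\rangle=s\,Ek,\qquad\Phi''(s)=E\|\Pi g\|^2 .$$

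Put $b=1/\log M$. A fixed projector $\Pi_I$ onto the span of a set $I$ of independent normals has $E\exp((1-b)\|\Pi_Ig\|^2/2)=b^{-|I|/2}$. Also $\sum_I(2M)^{-|I|}\le2$. By Jensen's inequality,
$$E\max_I\Big\{\tfrac{1-b}2\|\Pi_Ig\|^2-|I|\log(2M/\sqrt b)\Big\}\le\log2 .$$
Hence $E\|\Pi g\|^2\le q\,Ek+3$ with $q=(2+o(1))\log M$. That is,
$$s\Phi''(s)\le q\Phi'(s)+3s .$$
Integrating over $[0,1]$ and using $\Phi(0)\ge0$ gives $\Phi'(1)\le(q+1)\Phi(1)+3/2$. ∎

**5.2 Analysis of the Lasso:** With a nonzero signal, the Lasso error is not the residual of a projection onto a fixed polyhedron. It is close to one, however.

**Lemma 5** *For the Lasso denoiser, as $p\to\infty$, uniformly in $\Sigma$, $\theta^*$, $\lambda$ and $s$,*
$$sE\langle g,v\rangle\le(1+o(1))(\log p)\,\rho^2+CL\,s^{1/2}\rho^{3/2}.$$

*Proof.* Put $A=\Sigma^{1/2}/s$, $\mu=A\theta^*$, $h=v/s$ and $r=\rho/s\ge1$. By duality, $z=g-h$ is the projection of $\mu+g$ onto $\Omega=\{z:\|A^\top z\|_\infty\le\lambda/s^2\}$. Thus $z$ minimizes $\frac12\|g-z\|^2-\langle\mu,z\rangle$ over $\Omega$. It is therefore also the projection of $g$ onto
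$$\Omega_\ell=\Omega\cap\{z':\langle\mu,z'\rangle\ge\ell\},\qquad\text{where }\ell=\langle\mu,z\rangle .$$
Let $\ell_0$ be a median of the random variable $\ell$, and let $h_0=g-\operatorname{proj}_{\Omega_{\ell_0}}g$.

The sets $\Omega_\ell$ are nested and convex, which has two consequences. First, $\|h-h_0\|^2\le\big|\,\|h\|^2-\|h_0\|^2\big|$. Second, the 2-Lipschitz function $\|h\|-\|h_0\|$ has median zero, so its second moment is at most $C$. Hence
$$E\|h-h_0\|^2\le Cr,\qquad E\|h_0\|^2\le r^2+Cr .$$
Lemma 4 with $M=2p+1$ now gives $E\langle g,h_0\rangle\le(1+o(1))(\log p)r^2+CLr$.

The normals of $\Omega_{\ell_0}$ are multiples of $\mu$ and of the columns of $A$. So $h_0\in AV_{S_0}$ for a random set with $E|S_0|\le E\langle g,h_0\rangle\le CLr^2$. If $S$ is the active set of $h$, (3.8) gives $E\|\Pi_{S\cup S_0}g\|^2\le CL^2r^2$. By Cauchy–Schwarz, $E\langle g,h-h_0\rangle\le CLr^{3/2}$. Add the two bounds and multiply by $s^2$. ∎

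**Theorem 3** *Consider the Lasso in model (2.1), with $p\to\infty$ and $K=o(\log p)$. Let $f\in\mathcal F$, possibly chosen from the data, satisfy, in probability, $\eta(f)=o(1/\log p)$ and*
$$K\log(K|\mathcal F|)/n\ \ll\ R(\hat\theta_f)/\sigma^2\ \ll\ K/(\log p)^3 .$$
*Then*
$$R(\hat\theta_{cv})\le(1+o_P(1))\,\tau(\tau-1)(\log p)\,R(\hat\theta_f).$$

*Proof.* Write $e=e(\hat\theta_f)$, and let $\delta\to0$ slowly. Then $\zeta\to0$ and $s\le C\varepsilon=o_P(e)$. By (3.14), $\rho(\tau s,\hat f)\le(1+o_P(1))\tau e$.

Treat $\hat f$ as fixed, and put $v=v(s,\hat f)$ and $v'=v(\tau s,\hat f)$. By (3.9), the inequality $E\langle g,v\rangle\ge0$, and Lemma 5 at level $\tau s$,
$$D^2:=E\|v'-v\|^2\le(1-1/\tau)\,\tau s\,E\langle g,v'\rangle\le(1+o_P(1))\,\tau(\tau-1)(\log p)\,e^2 .$$
Now $\rho(s,\hat f)\le\rho(\tau s,\hat f)+D$. The first term is negligible against the bound on $D$, because $(\tau-1)\log p\to\infty$. Lemma 3 for the refit completes the proof. ∎

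Theorems 2(b) and 3 differ only by the factor $\tau$.

**Corollary 2** *Let $(\log p)^7\le n\le p$, $K\to\infty$ and $K=o(\log p)$. Consider the Lasso on fine grids, over all $\Sigma$ and $\theta^*$ whose best penalty satisfies the conditions of Theorem 3. The worst-case value of $R(\hat\theta_{cv})/R^*$ is, in probability, $(1+o(1))(\log p)/(2K)$.*

In the example of Section 4, facts (i) and (ii) place the best penalty between $(1-o(1))su$ and $(\tau+o(1))su$. The grid therefore extends past $\tau$ times that penalty, and the example belongs to this class.

## 6 Sub-Gaussian Covariates

The upper bound has a counterpart for non-Gaussian covariates. Let the rows $x$ of $X$ be i.i.d. and centred, with covariance $\Sigma$ and $\|\langle x,\theta\rangle\|_{\psi_2}\le\psi\|\Sigma^{1/2}\theta\|$ for all $\theta$. The noise is still Gaussian, and constants may now depend on $\psi$.

The benchmark is $e^\circ=\min_{f\in\mathcal F}\bar e(f)$, where $\bar e(f)^2=K^{-1}\sum_Be_B(f)^2$. The proof averages a strong convexity inequality over the folds, a device also used in [7].

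**Theorem 4** *With probability at least $1-\delta$, if $\zeta':=L\sqrt{K+L}\,(e^\circ+\varepsilon)\le c$, then*
$$e(\hat\theta_{cv})\le\big(1+C\sqrt{L/K}\big)(1+C\zeta')(e^\circ+C\varepsilon).$$

*Proof.* Take $\sigma=1$. Lemma 1 is conditional on the design, so it applies to every fit. Bernstein's inequality and nets give (3.11). They also give, for the full design and for each training design with $N$ rows,
$$\big|\,\|X\theta\|^2/N-\|\Sigma^{1/2}\theta\|^2\big|\le C(\gamma_S+\gamma_S^2)\|\Sigma^{1/2}\theta\|^2\quad\text{for all }S\text{ and }\theta\in V_S.\tag{6.18}$$
We work on the event where all of these hold.

Averaging (3.11) over the folds and arguing as in Section 3.5 gives $\bar e:=\bar e(\hat f)\le e^\circ+C\varepsilon$. Write $\theta_B=\hat\theta_{\hat f,B}$. Each $e_B=e(\theta_B)$ is at most $\sqrt K\bar e\le C\zeta'/L$.

As in Step 1 of Lemma 3, the active set $S$ of $\theta_B$ has $\gamma_S\le C\zeta'$. By (6.18) and (3.7), the mean squared training residual of $\theta_B$ is at least that of $\theta^*$, minus $C(Le_B^2+t/n)$.

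Let $\mathcal L$, $\mathcal L_B$ and $\mathcal L_{-B}$ denote the mean squared residual on the full sample, on $B$, and off $B$. The optimality of the two fits gives
$$\mathcal L(\theta_B)+2\hat f(\theta_B)\ge\mathcal L(\hat\theta_{cv})+2\hat f(\hat\theta_{cv})+\|X(\theta_B-\hat\theta_{cv})\|^2/n,$$
$$\mathcal L_{-B}(\hat\theta_{cv})+2\hat f(\hat\theta_{cv})\ge\mathcal L_{-B}(\theta_B)+2\hat f(\theta_B).$$
Add these and average over $B$. The averages of $\mathcal L_B$ and of $\mathcal L_{-B}$ both equal $\mathcal L$, and $\mathcal L-\mathcal L_{-B}=(\mathcal L_B-\mathcal L_{-B})/K$. Using (3.11) and the bound on the training residuals, we obtain
$$\frac1K\sum_B\frac{\|X(\theta_B-\hat\theta_{cv})\|^2}n\le\frac1{K^2}\sum_B\big(\mathcal L_B(\theta_B)-\mathcal L_{-B}(\theta_B)\big)\le C\Big(\frac LK\bar e^2+\varepsilon^2\Big).$$
The triangle inequality and (6.18) give
$$\|X(\hat\theta_{cv}-\theta^*)\|/\sqrt n\le\big(1+C\zeta'+C\sqrt{L/K}\big)\bar e+C\varepsilon .$$
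By (3.7), the active set $S$ of $\hat\theta_{cv}$ then has $\gamma_S\le C\zeta'$. One more use of (6.18) turns this into the claimed bound on $e(\hat\theta_{cv})$. ∎

## 7 Conclusion

Under arbitrary correlation, a relative change of order $1/L$ in the penalty can change the risk of a sparse fit by a constant factor. Refitting after $K$-fold cross-validation makes an effective change of about $1/(2K)$. In the Gaussian model and the range of risks considered here, the resulting loss is a factor of at most $1+O(L/K)$, and the Lasso attains this order. The study [6] has $m=6$, $T=439$ and $K=20$, so that $L\approx12$ and $K\ge L$. Our constants are not explicit, and monthly climate data are not independent, so this is not a numerical guarantee for that study.

Several questions remain open. The remainder $\varepsilon$ grows with $K$, so our bounds say nothing about leave-one-out validation. We have not shown that the dependence on $m$ is sharp when $m\gg\log T$. For fixed $K$, the worst-case constant is known only up to the factor $\tau$. Our lower bound uses a dense regression vector, and does not address sparse vectors under well-conditioned designs. Finally, temporal dependence would need a new version of the validation step.
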